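\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Fo}{\mathcal{F}}
\newcommand{\En}{\mathcal{E}}

\begin{document}

\title{Optimal random Weierstrass-type operators for confidence bands and
intervals for derivatives of distribution functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which random Weierstrass-type operator, that is, which nonnegative
kernel, gives the shortest explicit confidence bands and intervals for the
derivatives of a distribution function $F$, when the second modulus of
smoothness of the derivative is of order $\beta$. For bands for $F^{(k)}$
based on the Dvoretzky-Kiefer-Wolfowitz inequality and $\beta=2$, a B-spline
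with Chebyshev knots is optimal if and only if $k\leq 4$. For intervals for
the $k$th derivative of the density, the optimal kernel is unique and
compactly supported. It is elementary for $k\leq 2$, but has infinitely many
modes for every $k\geq 3$. Thus the classical kernels $(1-u^2)_+^{k+1}$ are
optimal among nonnegative kernels only for $k\leq 2$. In both problems we
find the exact order in $k$ of the best constant, and show that optimal
kernels converge to a limit given by the ground state of the fractional
Laplacian on an interval. In particular, the constant in the best band has a
finite limit as $k\to\infty$, whereas it diverges for Steklov operators of
any order.
\end{abstract}

\noindent 2020 Mathematics subject classification: Primary: 62G07, 62G15;
secondary: 41A36, 41A44, 49J40

\medskip
\noindent{\it Key words and phrases}: random Weierstrass-type operator,
optimal kernel, density derivative, confidence band, confidence interval,
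B-spline, chattering, Bohman kernel, fractional Laplacian

\section{Introduction}

The choice of the kernel is one of the oldest topics in nonparametric
smoothing. The best nonnegative kernel for estimating a density is that of
Epanechnikov \cite{epan}. Polynomial analogues for the derivatives were
obtained by M\"uller \cite{muller}, Gasser et al.\ \cite{gmm}, and Granovsky
and M\"uller \cite{gramu}. These analogues are optimal once the support or
the number of sign changes of the kernel has been prescribed.

Adell, Alcal\'a, and Sang\"uesa \cite{aas} have recently written kernel
estimators as random Weierstrass-type operators, which average the empirical
distribution function $\hat F_n(x+h\widetilde W)$ over an auxiliary random
variable $\widetilde W$. From this, they derive nonasymptotic confidence bands
and intervals for a distribution function $F$ and its derivatives. They work
with Steklov operators, for which $\widetilde W$ is a sum of uniform random
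variables, and observe that the constant in their band for $F^{(k)}$ grows
linearly with $k$. In that framework, the kernel may be any symmetric
probability density. We ask which law of $\widetilde W$ gives the shortest
bands and intervals, and whether the growth in $k$ can be avoided.

In Sections \ref{seweie} and \ref{serand}, the question is reduced to two
extremal problems for probability densities $K$ with a given absolute moment
of order $\beta$. For bands, we must minimize the total variation of the
measure $K^{(k)}$. For intervals, we must minimize the $L^2$ norm of
$K^{(k)}$.

Section \ref{seconf} deals with bands. The Steklov operator of order $k$ is
optimal for $k=1,2$. If $\beta=2$ and $k=3,4$, its equally spaced knots have
to be moved to the critical points of a Chebyshev polynomial. This rule fails
for every $k\geq 5$.

Section \ref{seinte} deals with intervals for the $k$th derivative of the
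density. For $k=1,2$ and $\beta=2$, the answers are the familiar biweight and
triweight kernels. The pattern stops there. For every $k\geq 3$ and every
$\beta$, the optimal kernel consists of infinitely many bumps, which
accumulate at the endpoints of a bounded interval.

In Section \ref{sehigh}, both minima are determined up to factors independent
of $k$. A single kernel attains these orders for all $k$, and it is the limit
of the optimal kernels. As a consequence, the constant in the shortest band
converges to a multiple of the principal eigenvalue of the fractional
Laplacian of order $\beta$ on the unit interval.

The proofs of the theorems in Sections \ref{seinte} and \ref{sehigh} are in
the Appendix. Earlier work is discussed after the result to which it is
related.

\section{Weierstrass-type operators}\label{seweie}

Throughout, $k,n\in\{1,2,\dots\}$, $h>0$, $0<\beta\leq 2$, and $p\in\{1,2\}$.
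Integrals without limits are taken over $\R$, $\|\cdot\|$ is the supremum
norm, and $\Fo g(t)=\int e^{itu}g(u)\,du$. Unless otherwise stated, $c$ and
$C$ are positive constants depending only on $\beta$, which may change from
line to line.

By a \emph{kernel} we mean an even probability density $K$ such that
\[
M(K)=\int |u|^{\beta}K(u)\,du<\infty .
\]
If $\widetilde W$ has density $K$, the associated Weierstrass-type operator
is
\[
L_h(f;x)=\widetilde{\mathbb E}f(x+h\widetilde W)=\int f(x+hu)K(u)\,du,
\]
where $f$ is bounded and measurable. The Steklov operator of order $m$
corresponds to a sum of $m$ independent random variables uniformly
distributed on $[-1,1]$.

Suppose that $f$ has one-sided limits at $x$, set
$f_\star(x)=(f(x+)+f(x-))/2$, and assume that, for some $A>0$,
\begin{equation}
|f(x+\epsilon)-2f_\star(x)+f(x-\epsilon)|\leq A\epsilon^{\beta},\quad
\epsilon>0. \label{lip}
\end{equation}
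A continuous function satisfies (\ref{lip}) at every $x$ if and only if its
second modulus of smoothness satisfies $\omega_2(f;\delta)\leq
A\delta^\beta$, $\delta\geq0$. Since $K$ is even, (\ref{lip}) gives
\begin{equation}
|L_h(f;x)-f_\star(x)|\leq \frac A2\,M(K)h^{\beta}. \label{bias}
\end{equation}

Derivatives of kernels are understood in the sense of distributions. We write
$\|K^{(k)}\|_1$ for the total variation of the measure $K^{(k)}$, and
$\|K^{(k)}\|_2$ for the $L^2$ norm. These quantities are infinite if
$K^{(k)}$ is not a finite measure or a square integrable function,
respectively. Define
\begin{equation}
J_{k,p}(K)=M(K)^{(k+1-1/p)/\beta}\,\|K^{(k)}\|_p,\qquad
\Lambda_{k,p}=\inf_K J_{k,p}(K). \label{defj}
\end{equation}
The functional $J_{k,p}$ is invariant under the changes of scale
$K\mapsto s^{-1}K(\cdot/s)$. It also makes sense for densities which are not
even, and does not increase when $K(u)$ is replaced by $(K(u)+K(-u))/2$.
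Hence $\Lambda_{k,p}$ is the same whether or not we require symmetry.

Two families of kernels will play a special role. To introduce the first one,
let $T$ be the Chebyshev polynomial of degree $k+2$, so that
$T(\cos\theta)=\cos((k+2)\theta)$. Set
\[
x_j=\cos\frac{j\pi}{k+2},\qquad w_j=\frac{2^{k+1}k!}{k+2}\,(1-x_j^2),\qquad
j=1,\dots,k+1 .
\]
The points $x_j$ are the zeros of $T'$, and $T(x_j)=(-1)^j$. Define
\begin{equation}
B_k(u)=\frac1{(k-1)!}\sum_{j=1}^{k+1}(-1)^{j+1}w_j\,(x_j-u)_+^{k-1},
\label{defb}
\end{equation}
where $y_+=\max(y,0)$ and $y_+^0=1_{(0,\infty)}(y)$.

\begin{prop}\label{prspline}
The function $B_k$ is a kernel, which is positive on $(-x_1,x_1)$ and
vanishes outside $[-x_1,x_1]$. Moreover,
\[
\|B_k^{(k)}\|_1=2^kk!,\qquad \int u^2B_k(u)\,du=\frac{k}{2(k+1)(k+2)} .
\]
\end{prop}

\begin{proof}
The polynomial $\Pi(u)=\prod_j(u-x_j)$ satisfies
\[
\Pi(\cos\theta)=\frac{\sin((k+2)\theta)}{2^{k+1}\sin\theta},\qquad
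\frac{k!}{\Pi'(x_j)}=(-1)^{j+1}w_j .
\]
Thus $B_k$ is the B-spline with knots $x_j$ and integral one. The first
assertion follows from the basic properties of B-splines (cf.\ \cite{deboor})
and the symmetry of the knots. By (\ref{defb}),
\begin{equation}
(-1)^kB_k^{(k)}=\sum_{j=1}^{k+1}(-1)^{j+1}w_j\,\delta_{x_j}. \label{atoms}
\end{equation}
Since $\sum_j(1-x_j^2)=(k+2)/2$, this measure has total variation $2^kk!$.
From (\ref{atoms}), we also get $\int T^{(k)}B_k=-\sum_jw_j=-2^kk!$. Finally,
$T(u)=2^{k+1}(u^{k+2}-(k+2)u^k/4+\cdots)$, so that
\begin{equation}
T^{(k)}(u)=2^kk!\left((k+1)(k+2)u^2-\frac{k+2}{2}\right). \label{tk}
\end{equation}
The value of the second moment follows.
\end{proof}

For $k=1,2$, the knots are equally spaced, and $B_k$ is a rescaled Steklov
kernel of order $k$.

The second family comes from the principal Dirichlet eigenvalue of
$(-d^2/dt^2)^{\beta/2}$ on $(-1/2,1/2)$, namely,
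\begin{equation}
\lambda_\beta=\min\left\{\frac1{2\pi}\int|u|^\beta|\Fo g(u)|^2du:\
\|g\|_2=1,\ g=0\text{ outside }[-\tfrac12,\tfrac12]\right\}. \label{lambda}
\end{equation}
We use the following known facts. The minimizer $\psi$ in (\ref{lambda}) is
bounded and unique up to a constant factor of modulus one (cf.\ \cite{kwas}).
It can be chosen nonnegative and even, and is then nonincreasing on
$[0,\infty)$ (cf.\ \cite{bkm}). It satisfies (cf.\ \cite{rosserra})
\begin{equation}
\psi(t)\leq C\left(\tfrac12-|t|\right)_+^{\beta/2}. \label{boundary}
\end{equation}
Define
\[
K_\infty(u)=\frac1{2\pi}\,(\Fo\psi(u))^2 .
\]
This is a kernel with $M(K_\infty)=\lambda_\beta$ and $\Fo
K_\infty=\psi*\psi$. For $\beta=2$, we have $\lambda_2=\pi^2$ and
$\psi(t)=\sqrt2\cos\pi t$ on $[-1/2,1/2]$, and we obtain the kernel of Bohman
\cite{bohman},
\begin{equation}
K_\infty(u)=\frac{4\pi\cos^2(u/2)}{(\pi^2-u^2)^2}. \label{bohman}
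\end{equation}
For $\beta=1$, the bounds in \cite{kwas} give $\lambda_1=2.315\ldots$ Part
(a) of the next result is standard; see Carneiro et al.\ \cite{carn} for a
general study of such extremal problems.

\begin{prop}\label{prband}
\begin{enumerate}[(a)]
\item Let $Q\geq0$ be an integrable function such that $\Fo Q$ vanishes
outside $[-\tau,\tau]$, where $\tau>0$. Then,
\[
\int|u|^\beta Q(u)\,du\geq\lambda_\beta\tau^{-\beta}\int Q(u)\,du .
\]
If $\tau=1$ and $\int Q=1$, equality holds only for $Q=K_\infty$.
\item We have $\|K_\infty^{(k)}\|_p\leq Ck^{1/p-\beta-2}$.
\end{enumerate}
\end{prop}

\begin{proof}
By Krein's factorization theorem (cf.\ \cite[Lemma 13]{carn}) and the
Paley-Wiener theorem, $Q=|\Fo g|^2/(2\pi)$ for some $g\in L^2$ vanishing
outside $[-\tau/2,\tau/2]$. Part (a) follows from (\ref{lambda}), a change of
scale, and the uniqueness of $\psi$.

Let $\phi=\psi*\psi$ and $0\leq t\leq1$. Only the values of $\psi$ on
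$[t-1/2,1/2]$ enter the convolutions $\phi(t)$ and
$\phi'(t)=\int\psi(t-s)\,d\psi(s)$. By (\ref{boundary}) and unimodality, both
the supremum and the variation of $\psi$ on this interval are at most
$C(1-t)^{\beta/2}$. Hence $\phi$ is Lipschitz and
\[
|\phi(t)|\leq C(1-|t|)_+^{\beta+1},\qquad |\phi'(t)|\leq
C(1-|t|)_+^{\beta}\quad\text{a.e.}
\]
Apply Plancherel's identity to $t^k\phi(t)$ and to its derivative. Estimating
the resulting beta integrals, we get
\[
\|K_\infty^{(k)}\|_2\leq Ck^{-\beta-3/2},\qquad
\|uK_\infty^{(k)}(u)\|_2\leq Ck^{-\beta-1/2}.
\]
By Schwarz's inequality on $\{|u|\leq k\}$ and on $\{|u|>k\}$,
\[
\|K_\infty^{(k)}\|_1\leq\sqrt{2k}\,\|K_\infty^{(k)}\|_2+\sqrt{2/k}\,
\|uK_\infty^{(k)}(u)\|_2\leq Ck^{-\beta-1}.
\]
This shows (b).
\end{proof}

\section{Random Weierstrass-type operators}\label{serand}

Let $X_1,\dots,X_n$ be independent with distribution function $F$, and let
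$\hat F_n$ be their empirical distribution function. Following \cite{aas}, we
estimate $F^{(k)}$ by
\begin{equation}
L_h^{(k)}(\hat F_n;x)=\frac1{nh^k}\sum_{j=1}^nK^{(k-1)}
\left(\frac{x-X_j}{h}\right). \label{est}
\end{equation}
If $\|K^{(k)}\|_1<\infty$, we use the version
$K^{(k-1)}(u)=K^{(k)}((-\infty,u])$. Fix $0<\alpha<1$ and set
$t_\alpha=\sqrt{2\log(2/\alpha)}$. As in \cite{aas}, the length of a band or
interval means its half-width. For $a,b,q>0$, we have
\begin{equation}
\min_{h>0}\left(ah^{-q}+bh^\beta\right)=\gamma(q)\,a^{\frac{\beta}{q+\beta}}
b^{\frac{q}{q+\beta}},\qquad
\gamma(q)=\left(1+\frac\beta q\right)\left(\frac
q\beta\right)^{\frac{\beta}{q+\beta}}. \label{minh}
\end{equation}
The next two propositions adapt the constructions in \cite[Sections 4 and
5]{aas} to an arbitrary kernel.

\begin{prop}\label{prcb}
Let $\|K^{(k)}\|_1<\infty$. Assume that $F^{(k)}$ is bounded and continuous,
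with $\omega_2(F^{(k)};\delta)\leq A\delta^\beta$, $\delta\geq0$. Then,
\[
P\left(\left\|L_h^{(k)}(\hat F_n;\cdot)-F^{(k)}\right\|>
\frac{t_\alpha\|K^{(k)}\|_1}{2h^k\sqrt n}+\frac
A2M(K)h^\beta\right)\leq\alpha .
\]
The minimum in $h$ of the length of this band is
$C_k(\alpha,K)\,n^{-\beta/(2\beta+2k)}$, where
\begin{equation}
C_k(\alpha,K)=\gamma(k)\left(\frac A2\right)^{\frac{k}{k+\beta}}
\left(\frac{t_\alpha}{2}\,J_{k,1}(K)\right)^{\frac{\beta}{k+\beta}}.
\label{ck}
\end{equation}
\end{prop}

\begin{proof}
From (\ref{est}), we have
\[
L_h^{(k)}(\hat F_n;x)-L_h(F^{(k)};x)=\frac1{h^k}\int(\hat
F_n-F)(x-hu)\,K^{(k)}(du).
\]
The Dvoretzky-Kiefer-Wolfowitz inequality with the constant of Massart
\cite{massart} states that $P(\|\hat F_n-F\|>t_\alpha/(2\sqrt n))\leq\alpha$.
It remains to use (\ref{bias}) and (\ref{minh}).
\end{proof}

\begin{prop}\label{prci}
Let $K^{(k)}$ be bounded and square integrable. Assume that $F$ has a bounded
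density $\rho$, that $\rho^{(k-1)}$ is Lipschitz, and that $f=\rho^{(k)}$
satisfies (\ref{lip}) at $x$. Then, with probability at least $1-\alpha$,
\begin{equation}
\left|L_h^{(k+1)}(\hat F_n;x)-(\rho^{(k)})_\star(x)\right|\leq
\frac{t_\alpha\sqrt{\|\rho\|}\,\|K^{(k)}\|_2}{\sqrt{nh^{2k+1}}}+\frac
A2M(K)h^\beta+\frac{t_\alpha^2\|K^{(k)}\|}{3nh^{k+1}}. \label{ci}
\end{equation}
The minimum in $h$ of the sum of the first two terms is
\begin{equation}
l_k(n,K)=\gamma(q)\left(\frac A2\right)^{\frac{q}{q+\beta}}
\left(t_\alpha\sqrt{\frac{\|\rho\|}{n}}\,J_{k,2}(K)\right)^{\frac{\beta}{q+\beta}},
\qquad q=k+\frac12 . \label{lk}
\end{equation}
For the minimizing bandwidth, the third term is $o(l_k(n,K))$, as
$n\to\infty$.
\end{prop}

\begin{proof}
The random variables $Y_j=h^{-k-1}K^{(k)}((x-X_j)/h)$ have mean
$L_h(\rho^{(k)};x)$ and variance at most
$v=\|\rho\|\,\|K^{(k)}\|_2^2h^{-2k-1}$. They differ from their mean by at
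most $b=2\|K^{(k)}\|h^{-k-1}$. By Bernstein's inequality (cf.\ \cite[Chapter
2]{blm}), their average differs from its mean by more than
$\sqrt{2vs/n}+bs/(3n)$ with probability at most $2e^{-s}$. Choose
$s=t_\alpha^2/2$ and use (\ref{bias}) and (\ref{minh}). The ratio of the
third term in (\ref{ci}) to the first is of order $(nh)^{-1/2}$, and
$nh\to\infty$ for the minimizing bandwidth.
\end{proof}

By (\ref{ck}) and (\ref{lk}), the best operators for bands and for intervals
are those attaining $\Lambda_{k,1}$ and $\Lambda_{k,2}$, respectively. They
do not depend on $n$, $\alpha$, or $A$. Optimality always refers to these two
constructions. In particular, as pointed out in \cite{aas}, the band in
Proposition \ref{prcb} shrinks more slowly in $n$ than asymptotic bands such
as those of Gin\'e and Nickl \cite{gini}.

\section{Confidence bands for $F^{(k)}$}\label{seconf}

Our first main result determines exactly when the spline (\ref{defb}) gives
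the shortest band.

\begin{thm}\label{teband}
Let $\beta=2$. Then,
\begin{equation}
\Lambda_{k,1}\leq J_{k,1}(B_k)=k!\left(\frac{2k}{(k+1)(k+2)}\right)^{k/2}.
\label{jb}
\end{equation}
\begin{enumerate}[(a)]
\item If $k\leq4$, equality holds, and $B_k$ is the only optimal kernel up to
a change of scale.
\item If $k\geq5$, the inequality is strict.
\end{enumerate}
\end{thm}

\begin{proof}
The value of $J_{k,1}(B_k)$ follows from Proposition \ref{prspline}. Write
$\xi=x_1$ and consider the positively homogeneous functional
\[
\Phi(K)=\|K^{(k)}\|_1+\int T^{(k)}(u)K(u)\,du .
\]
If $K$ is a probability density with $M(K)=s^2M(B_k)$, $s>0$, then (\ref{tk})
and Proposition \ref{prspline} give
\begin{equation}
\frac{\Phi(K)}{2^kk!}=\frac{J_{k,1}(K)}{J_{k,1}(B_k)}\,s^{-k}+\frac
k2s^2-\frac{k+2}2 . \label{phi}
\end{equation}

(a) By (\ref{phi}) with $s=1$, it suffices to show that $\Phi(K)\geq0$ for
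every kernel, with equality only for $K=B_k$. Since $\xi$ is the largest zero
of $T'$, whose zeros are real and simple, we have
\begin{equation}
T(\xi)=-1,\quad T'(\xi)=0,\quad T^{(i)}>0\ \text{ on }[\xi,\infty),\quad
2\leq i\leq k+2 . \label{signs}
\end{equation}
Define a function $G$ by
\[
G=T\ \text{ on }[-\xi,\xi],\quad G(\xi+v)=-1+H(v),\ v\geq0,\quad
G(-u)=(-1)^kG(u),
\]
where $H=0$ if $k\leq3$, whereas
\[
H(v)=3(2-3v)_+^4-48(1-2v)_+^3,\quad\text{if }k=4 .
\]
We claim that $G$ is continuous, that $|G|\leq1$, and that, as measures,
\begin{equation}
T^{(k)}-G^{(k)}\geq r, \label{dual}
\end{equation}
where $r$ is a function vanishing on $[-\xi,\xi]$ and positive elsewhere. By
symmetry, we only need to look at $[\xi,\infty)$.

If $k\leq2$, then $G^{(k)}=T^{(k)}1_{[-\xi,\xi]}$. If $k=3$, the measure
$G^{(k)}$ has, in addition, the negative atom $-T''(\xi)$ at $\xi$. In these
cases, the claim follows from (\ref{signs}).

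Let $k=4$. Then $\xi^2=3/4$, $T''(\xi)=144$, and $T^{(4)}\geq7488$ on
$[\xi,\infty)$. For $0\leq v\leq1/2$, we have
\[
0\leq H(v)=3v^2(24-88v+81v^2)\leq3v^2(5-9v)^2\leq3\,(25/36)^2<2,
\]
while $0\leq H(v)\leq3/16$ for $v\geq1/2$. Hence $|G|\leq1$. Since
$H(0)=H'(0)=0$ and $H''(0)=144$, the function $G$ is of class $C^2$. The only
atoms of $G^{(4)}$ in $[\xi,\infty)$ are $-1584-T'''(\xi)$ at $\xi$ and
$-2304$ at $\xi+1/2$, both negative. Its density there is at most
$5832<7488$. The claim is proved.

Let $K$ be a kernel with $\|K^{(k)}\|_1<\infty$. Convolve (\ref{dual}) with a
smooth, nonnegative, compactly supported approximate identity, integrate
against $K$, move the derivatives from $G$ to $K$, and pass to the limit.
This gives
\[
\int T^{(k)}K\geq\int rK+(-1)^k\int G\,dK^{(k)},
\]
and therefore
\[
\Phi(K)\geq\int rK+\int(1-|G|)\,d|K^{(k)}|\geq0 .
\]
If $\Phi(K)=0$, then $K$ vanishes outside $[-\xi,\xi]$, and $K^{(k)}$ is
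carried by the points of this interval at which $|T|=1$, that is, by
$x_1,\dots,x_{k+1}$. The measures on these points which annihilate the
polynomials of degree less than $k$ form a one-dimensional space. Hence
$K=B_k$.

(b) Set $y=\cosh(2/(k+2))$ and $z=\cosh(5/(k+2))$. We have
\[
z-1\geq\frac{25}4(y-1),\qquad 1-\xi\leq\frac{\pi^2}{2(k+2)^2}\leq\frac52(y-1).
\]
Thus $(y-\xi)/(z-\xi)\leq2/5$. As $k\geq5$, it follows that
\begin{equation}
\left(\frac{y-u}{z-u}\right)^{k-1}\leq\left(\frac25\right)^4<\frac1{30},
\qquad\xi\leq u\leq y . \label{ratio}
\end{equation}
Choose $a_1,\dots,a_k$ so that the measure
$\frac1{30}\delta_z-\delta_y+\sum_{j=1}^ka_j\delta_{x_j}$ annihilates the
polynomials of degree less than $k$. This measure equals $(-1)^kQ^{(k)}$,
where
\[
(k-1)!\,Q(u)=\frac1{30}(z-u)_+^{k-1}-(y-u)_+^{k-1}
+\sum_{j=1}^ka_j(x_j-u)_+^{k-1}.
\]
The function $Q$ is continuous and vanishes outside $[x_k,z]$. By
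(\ref{ratio}), it is positive on $[\xi',z)$ for some $\xi'\in(x_k,\xi)$.
Since $B_k$ is bounded away from zero on $[x_k,\xi']$, we have $B_k+\epsilon
Q\geq0$ for small $\epsilon>0$.

Let $\nu=(-1)^k(B_k+\epsilon Q)^{(k)}$. By (\ref{atoms}), the atom of $\nu$
at $x_j$ has sign $-T(x_j)$ if $\epsilon$ is small. Only $y$ and $z$ then
contribute to
\[
\Phi(B_k+\epsilon Q)=\int d|\nu|+\int T\,d\nu
=\epsilon\left(\frac{1+\cosh5}{30}+1-\cosh2\right).
\]
This is negative, because $\cosh5<75$ and $\cosh2>3.7$. Let $K$ be the
probability density proportional to $B_k+\epsilon Q$. Since
$s^{-k}+ks^2/2\geq(k+2)/2$ for all $s>0$, identity (\ref{phi}) shows that
$J_{k,1}(K)<J_{k,1}(B_k)$.
\end{proof}

\begin{rem}
For $k=1,2$, the Steklov kernel $B_k$ is optimal for every $\beta$. Indeed,
rescale a kernel $K$ so that $\|K^{(k)}\|_1=\|B_k^{(k)}\|_1$. The function
$K^{(k-1)}$ vanishes at $\pm\infty$, and is odd if $k=2$. Hence
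\[
\|K^{(k-1)}\|\leq2^{-k}\|K^{(k)}\|_1=\|B_k^{(k-1)}\| .
\]
It follows that, for some $u_0$, we have $K\leq B_k$ on $(0,u_0)$ and $K\geq
B_k$ on $(u_0,\infty)$. Therefore
$M(K)-M(B_k)=\int(|u|^\beta-u_0^\beta)(K-B_k)\geq0$.
\end{rem}

The Steklov kernel of order $k+1$, which is the one used in \cite{aas}, has
$\|K^{(k)}\|_1=1$ and second moment $(k+1)/3$. In Table \ref{table}, the
first ratio compares the optimal length with the length that Proposition
\ref{prcb} gives for this kernel. It measures the effect of the kernel alone.
The second ratio compares it with the length in \cite[Corollary 4.2]{aas},
where $M(K)$ in (\ref{bias}) is replaced by $(1+\sqrt{(k+1)/3})^2$. The
estimator (\ref{est}) built on $B_k$ is a step function. Continuous paths can
be recovered at an arbitrarily small cost by convolving $B_k$ with a narrow
uniform density.

\begin{table}[ht]
\centering
\begin{tabular}{l|cccc}
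$k$ & 1 & 2 & 3 & 4\\ \hline
$\Lambda_{k,1}$ & $1/\sqrt3$ & $2/3$ & $6\,(3/10)^{3/2}$ & $128/75$\\
Ratio to the Steklov kernel & 0.79 & 0.82 & 0.84 & 0.85\\
Ratio to the band in \cite{aas} & 0.47 & 0.41 & 0.40 & 0.40
\end{tabular}
\caption{Best constants and ratios of lengths for $\beta=2$.}\label{table}
\end{table}

The use of Chebyshev polynomials to certify optimality is classical. It
appears in stable numerical differentiation (Rivlin \cite{rivlin}) and in the
theory of perfect B-splines (Schoenberg \cite{schoen}). In those problems,
the nodes are confined to a given interval. Here the support is free, so that
$T$ has to be continued to a bounded function satisfying (\ref{dual}) on the
whole line. Theorem \ref{teband} shows that this is possible only for
$k\leq4$. For $k\geq5$, we do not know the exact value of $\Lambda_{k,1}$.
Its order is found in Section \ref{sehigh}.

\section{Confidence intervals}\label{seinte}

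We turn to the leading term (\ref{lk}) in the length of the confidence
interval for $(\rho^{(k)})_\star(x)$.

\begin{thm}\label{teint}
Let $0<\beta\leq2$. Up to a change of scale, there is exactly one kernel $K$
such that $J_{k,2}(K)=\Lambda_{k,2}$. It is of class $C^{2k-2}$, and its
support is a compact interval $[-R,R]$.
\begin{enumerate}[(a)]
\item If $k\leq2$ and we take $R=1$, then $K$ is proportional to
\begin{equation}
P_k(u)=\int_{u^2}^1(v-u^2)^k\,v^{\beta/2-1}\,dv,\qquad|u|\leq1 . \label{pk}
\end{equation}
\item If $k\geq3$, the zeros of $K$ in $[0,R)$ form an infinite sequence
increasing to $R$. In particular, $K$ has infinitely many modes.
\end{enumerate}
\end{thm}

Thus, for $k\geq3$, the optimal kernel is neither unimodal nor a spline with
finitely many knots. If $\beta=2$, the function (\ref{pk}) is proportional to
$(1-u^2)^{k+1}$. Centering and symmetrizing a density, we obtain the
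following consequence.

\begin{cor}\label{cobeta}
The probability density proportional to $(1-u^2)_+^{k+1}$ minimizes
$\int(K^{(k)})^2$ among all probability densities with the same variance if
and only if $k\leq2$.
\end{cor}

The $k$th derivatives of these polynomials are the standard optimal kernels
of order $(k,k+2)$. They solve the variational problems in
\cite{gmm,gramu,muller}, in which either the support is fixed or $K^{(k)}$ is
required to have the least possible number of sign changes. They also
underlie the maximal smoothing principle of Terrell \cite{terrell}, where the
cases $k=1,2$ of Corollary \ref{cobeta} can be found. The corollary shows
that their extremal property among all densities does not extend to any
$k\geq3$.

This conclusion is not tied to the bound (\ref{ci}). For $\beta=2$, the usual
asymptotic mean square error of $L_h^{(k+1)}(\hat F_n;x)$ is
\[
\frac{\rho(x)\|K^{(k)}\|_2^2}{nh^{2k+1}}
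+\frac{h^4}4M(K)^2\left(\rho^{(k+2)}(x)\right)^2 .
\]
Its minimum in $h$ is proportional to $J_{k,2}(K)^{8/(2k+5)}$, and the same
is true for its integrated version. Hence Theorem \ref{teint} also describes
the best nonnegative kernel for these two criteria.

The accumulation of contact points in part (b) is known as chattering in
control theory. Robbins \cite{robbins} found it for state constraints of
third order. In statistics, infinitely many oscillations occur in the signed
minimax kernel studied by Zhao \cite{zhao}, where they come from the
smoothness class and not from positivity. In our problem, a local analysis of
the Euler-Lagrange equation at $R$ does not exclude a last bump. We exclude
it, for all $k\geq3$ and all $\beta$ at once, by a global count of sign
changes.

\section{Derivatives of high order}\label{sehigh}

Although the optimal kernels have no simple form in general, both minima can
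be determined up to bounded factors.

\begin{thm}\label{tehigh}
Let $0<\beta\leq2$ and $p\in\{1,2\}$.
\begin{enumerate}[(a)]
\item There are $c,C>0$, depending only on $\beta$, such that for every $k$
\[
c\,\lambda_\beta^{k/\beta}k^{1/p-\beta-2}\leq\Lambda_{k,p}\leq
J_{k,p}(K_\infty)\leq C\,\lambda_\beta^{k/\beta}k^{1/p-\beta-2}.
\]
\item Let $(K_k)_{k\geq1}$ be kernels, scaled so that
$M(K_k)=\lambda_\beta$. If
\begin{equation}
\left(J_{k,p}(K_k)/\Lambda_{k,p}\right)^{1/k}\to1,\qquad k\to\infty,
\label{asopt}
\end{equation}
then $K_k\to K_\infty$ uniformly on $\R$ and in $L^1$.
\end{enumerate}
\end{thm}

For $\beta=2$, the orders in part (a) are $\pi^kk^{-3}$ for bands and
$\pi^kk^{-7/2}$ for intervals. Condition (\ref{asopt}) means that the ratio
of the length given by $K_k$ to the least possible length tends to one. In
particular, the kernels in Theorem \ref{teint} converge to $K_\infty$, which
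is (\ref{bohman}) if $\beta=2$. Also, up to scale, $K_\infty$ is the only
fixed kernel satisfying (\ref{asopt}).

We can now say whether the growth in $k$ observed in \cite{aas} is
unavoidable.

\begin{cor}\label{cohigh}
Fix $A$, $\alpha$, and $\beta$. As $k\to\infty$,
\begin{equation}
\inf_KC_k(\alpha,K)=\frac{A\lambda_\beta}{2}\left(1-\beta^2\,\frac{\log
k}{k}+O\left(\frac1k\right)\right), \label{limit}
\end{equation}
and $C_k(\alpha,K_\infty)$ has the same expansion. On the other hand, there
is $c'>0$, independent of $k$, such that $C_k(\alpha,K)\geq c'k^{\beta/2}$
for the Steklov kernels $K$ of all orders.
\end{cor}

\begin{proof}
We have $\log\gamma(k)=\beta k^{-1}\log k+O(1/k)$. By Theorem
\ref{tehigh}(a),
\[
\frac{\beta}{k+\beta}\log\Lambda_{k,1}=\log\lambda_\beta-\beta(\beta+1)
\frac{\log k}{k}+O\left(\frac1k\right),
\]
and the same holds for $J_{k,1}(K_\infty)$. Thus the expansions follow from
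(\ref{ck}).

Let $K$ be the Steklov kernel of order $m$. Then $\|K^{(k)}\|_1\geq
t^k|\sin t/t|^m$ for all $t>0$. This is unbounded if $m<k$. If $m\geq k$,
choose $t=\sqrt{k/m}$ and use that $\sin t/t\geq1-t^2/6\geq e^{-t^2/5}$ on
$(0,1]$, to get
\[
\|K^{(k)}\|_1\geq(k/m)^{k/2}e^{-k/5}.
\]
By the central limit theorem, $M(K)\geq cm^{\beta/2}$. Hence
$J_{k,1}(K)^{\beta/k}\geq ck^{\beta/2}$, and the last assertion follows from
(\ref{ck}).
\end{proof}

The classical polynomial kernels suffer a similar loss. Let $\beta=2$ and
$K(u)=\kappa_k(1-u^2)_+^{k+1}$, where the normalizing constant $\kappa_k$ is
of order $\sqrt k$. Then $M(K)=1/(2k+5)$, and $k$ integrations by parts give
\[
J_{k,2}(K)^2=\frac{4\kappa_k(k+1)\,(2k)!}{(2k+5)^{k+3/2}} .
\]
By Stirling's formula and Theorem \ref{tehigh}(a), the length (\ref{lk})
exceeds the optimal one by the factor $(1+o(1))\,2k/(e\pi)^2$. For
$K_\infty$, this factor is $1+O(1/k)$. These are statements about large $k$,
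and we do not claim that $K_\infty$ is preferable for small $k$.

Steinerberger \cite{stein} has studied the related problem in which
$\|K^{(k)}\|_p$ is replaced by $\sup_t|t|^k|\Fo K(t)|$. He showed that the
infimum is positive, proved a local optimality property of the uniform kernel
for $k=1$, and asked about higher orders. The extremal property of $K_\infty$
among band-limited densities goes back to \cite{bohman} for $\beta=2$. No
restriction on the spectrum is imposed in (\ref{defj}). To our knowledge,
neither the order of $\Lambda_{k,p}$ nor the limit of the optimal kernels was
known.

\appendix
\section{Appendix}

Let $\mathcal Q$ be the cone of nonnegative functions $Q$ in the Sobolev
space $H^k(\R)$ such that $\int(1+|u|^\beta)Q(u)\,du<\infty$. Its elements
are continuous. Define
\[
\En(Q)=\frac12\int\left(Q^{(k)}(u)\right)^2du+\int w(u)Q(u)\,du,\qquad
w(u)=|u|^\beta-1 .
\]

\begin{lem}\label{lea1}
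The functional $\En$ has a unique minimizer $Q$ in $\mathcal Q$. It is even
and nonzero, and the kernels attaining $\Lambda_{k,2}$ are exactly the
rescalings of $Q/\int Q$. Moreover,
\begin{equation}
\mu:=(-1)^kQ^{(2k)}+w\ \text{ is a nonnegative measure carried by }\{Q=0\}.
\label{el}
\end{equation}
Conversely, a compactly supported function in $\mathcal Q$ which satisfies
(\ref{el}) is the minimizer.
\end{lem}

\begin{proof}
Take a minimizing sequence of kernels for $J_{k,2}$, scaled so that $M=1$.
Their Fourier transforms are bounded by one, so the sequence is bounded in
$H^k(\R)$. A subsequence converges, weakly in $H^k(\R)$ and locally
uniformly, to an even function $K\geq0$. By tightness, $\int K=1$. By lower
semicontinuity, $M(K)\leq1$ and $\|K^{(k)}\|_2\leq\Lambda_{k,2}$. Hence
$\Lambda_{k,2}$ is attained, and is therefore positive.

Let $K\in\mathcal Q$ be a probability density and write $M=M(K)$. From
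(\ref{defj}), we get
\[
\min_{a\geq0}\En(aK)=-\frac{(1-M)_+^2\,M^{(2k+1)/\beta}}{2J_{k,2}(K)^2}.
\]
A change of scale gives $M$ any positive value and leaves $J_{k,2}(K)$
unchanged. The numerator has a unique maximum point, which lies in $(0,1)$.
Thus $\En$ attains its minimum, this minimum is negative, and the minimizers
correspond to the optimal densities at a fixed scale. Since $\En$ is strictly
convex and invariant under reflection, the minimizer is unique and even.

If $\varphi\geq0$ is a test function, the right derivative of
$\En(Q+\epsilon\varphi)$ at $\epsilon=0$ is nonnegative, and equals
$\langle\mu,\varphi\rangle$. So $\mu$ is a nonnegative Radon measure. If
$\varphi$ is supported in $\{Q>0\}$, both signs of $\epsilon$ are allowed.
This shows (\ref{el}). Conversely, if $Q\in\mathcal Q$ has compact support
and satisfies (\ref{el}), then for any $Q_1\in\mathcal Q$
\[
\En(Q_1)-\En(Q)\geq\int Q^{(k)}(Q_1-Q)^{(k)}+\int w\,(Q_1-Q)=\int
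Q_1\,d\mu\geq0 .\qedhere
\]
\end{proof}

The next lemma uses a local energy argument, of a kind familiar in higher
order variational problems (see, for instance, Bernis \cite{bernis}).

\begin{lem}\label{lea2}
The minimizer $Q$ has compact support.
\end{lem}

\begin{proof}
In this proof, constants may depend on $k$. For $v\geq2^{1/\beta}$, we have
$w\geq1$ on $[v,\infty)$. Set
\[
E(v)=\int_v^\infty\left(\frac12(Q^{(k)})^2+wQ\right).
\]
Let $l>0$, $I=[v,v+l]$, and $D=E(v)-E(v+l)$. Choose a smooth function
$0\leq\zeta\leq1$, equal to one on $(-\infty,v]$ and to zero on
$[v+l,\infty)$, with $|\zeta^{(i)}|\leq Cl^{-i}$ for $i\leq k$. Since
$\En(Q)\leq\En(\zeta Q)$,
\[
E(v)\leq\frac12\int_I\left((\zeta Q)^{(k)}\right)^2+\int_IwQ .
\]
On $[0,1]$, the norm $\|g^{(k)}\|_2+\|g\|_1$ is equivalent to that of $H^k$.
By a change of scale,
\[
l^{2i-2k}\int_I(Q^{(i)})^2\leq C\left(\int_I(Q^{(k)})^2+l^{-2k-1}
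\Big(\int_IQ\Big)^2\right),\qquad0\leq i\leq k .
\]
Leibniz's rule now gives
\[
E(v)\leq C_0\left(D+l^{-2k-1}D^2\right),
\]
with $C_0\geq1$ independent of $v$ and $l$. If $E(v)>0$, choose
$l=E(v)^{1/(2k+1)}$. As $D\leq E(v)$, we obtain $E(v)\leq2C_0D$, that is,
\[
E(v+l)\leq\theta E(v),\qquad\theta=1-\frac1{2C_0}<1 .
\]
Set $v_0=2^{1/\beta}$ and $v_{j+1}=v_j+E(v_j)^{1/(2k+1)}$. Then
$E(v_j)\leq\theta^jE(v_0)$. Hence $(v_j)$ has a finite limit, at which $E$
vanishes. The result follows, because $Q$ is even.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{teint}]
Existence and uniqueness are contained in Lemma \ref{lea1}, and it suffices
to study the minimizer $Q$. By (\ref{el}), $Q^{(2k)}$ is a Radon measure, so
$Q$ is of class $C^{2k-2}$.

(a) Writing the integral in (\ref{pk}) as $\int_0^1-\int_0^{u^2}$, we see
that $P_k$ is the sum of an even polynomial with leading term
$(-1)^k(2/\beta)u^{2k}$ and of the function
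\[
(-1)^{k+1}|u|^{2k+\beta}\int_0^1(1-v)^kv^{\beta/2-1}dv .
\]
Therefore $(-1)^kP_k^{(2k)}(u)=a-b|u|^\beta$ on $(-1,1)$, where
\[
a=\frac{2\,(2k)!}{\beta},\qquad \frac
ba=\prod_{i=1}^k\left(1+\frac{\beta}{2i-1}\right)>1 .
\]
Let $R=(b/a)^{1/\beta}>1$. Define $Q_0(u)=R^{2k}P_k(u/R)/a$ on $[-R,R]$, and
$Q_0=0$ elsewhere. The distribution $(-1)^kQ_0^{(2k)}+w$ vanishes on $(-R,R)$
and equals $w>0$ outside $[-R,R]$. To the left of $R$, the function $Q_0$ is
$(R-u)^{k+1}$ times a positive smooth function. If $k=1$, then $Q_0$ is of
class $C^1$ and $Q_0''$ has no atoms. If $k=2$, then $Q_0$ is of class $C^2$
and $Q_0'''(R-)<0$, so that $Q_0^{(4)}$ has positive atoms at $\pm R$. In
both cases $Q_0$ satisfies (\ref{el}), and $Q=Q_0$ by Lemma \ref{lea1}.

(b) Let $R$ be the largest point of the support of $Q$, which is finite by
Lemma \ref{lea2}. Outside $[-R,R]$ we have $\mu=w$, so $R\geq1$. We proceed
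in three steps.

First, $Q$ has a zero in $(1,R)$. Suppose not. The restriction of $\mu$ to
$[-R,R]$ is then carried by $[-1,1]\cup\{-R,R\}$. On this set, the polynomial
\[
V(u)=(1-u^2)(R^2-u^2)
\]
is nonnegative. The measure $Q^{(2k)}$ is supported in $[-R,R]$, and $V$ has
degree $4<2k$. Hence, by (\ref{el}),
\[
0=(-1)^k\int V\,dQ^{(2k)}=\int_{-R}^RV(u)(1-|u|^\beta)\,du
+\int_{[-R,R]}V\,d\mu>0,
\]
which is absurd.

Second, the zeros of $Q$ in $(1,R)$ accumulate at $R$. Otherwise there is a
largest one, say $z$, and
\begin{equation}
Q^{(2k)}(u)=(-1)^k(1-u^\beta),\qquad z<u<R . \label{last}
\end{equation}
Thus the restriction of $Q$ to $[z,R]$ is smooth up to the endpoints. It has
a zero of multiplicity at least $2$ at $z$, because $Q\geq0$. It has a zero
of multiplicity at least $2k-1$ at $R$, because $Q$ is of class $C^{2k-2}$.
By Rolle's theorem, its derivative of order $2k$ vanishes somewhere in
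$[z,R]$. This contradicts (\ref{last}), since $z>1$.

Third, the zeros of $Q$ do not accumulate at any $z\in[0,R)$. If they did, we
would have $Q^{(i)}(z)=0$ for $i\leq2k-2$. The functions
$Q_+=Q1_{[z,\infty)}$ and $Q_-=Q-Q_+$ would then be of class $C^{2k-2}$ and
belong to $\mathcal Q$. Move $Q_+$ to the left by setting
$Q_\epsilon(u)=Q_-(u)+Q_+(u+\epsilon)$, $\epsilon>0$. We have
\begin{align*}
\En(Q_\epsilon)-\En(Q)={}&\int_{z-\epsilon}^zQ^{(k)}(u)\,Q^{(k)}(u+\epsilon)\,du\\
&+\int|u|^\beta\left(Q_+(u+\epsilon)-Q_+(u)\right)du .
\end{align*}
The first term is $o(\epsilon)$, because $Q^{(k)}$ is continuous and vanishes
at $z$. The second one equals
\[
\epsilon\int|u|^\beta Q_+'(u)\,du+o(\epsilon)
=-\epsilon\beta\int_z^Ru^{\beta-1}Q(u)\,du+o(\epsilon).
\]
The last integral is positive, which contradicts the minimality of $Q$.

The third step also shows that the support of $Q$ is the whole interval
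$[-R,R]$. Together with the second step, it proves (b).
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{tehigh}]
(a) The upper bound follows from Proposition \ref{prband}(b). For the lower
bound, let $K$ be a kernel with $M(K)=\lambda_\beta$ and
$\|K^{(k)}\|_p<\infty$, and set $\phi=\Fo K$. We must show that
\begin{equation}
\|K^{(k)}\|_p\geq ck^{1/p-\beta-2}. \label{goal}
\end{equation}
We have
\begin{equation}
\|t^k\phi(t)\|\leq\|K^{(k)}\|_1,\qquad
\|t^k\phi(t)\|_2=\sqrt{2\pi}\,\|K^{(k)}\|_2 . \label{four}
\end{equation}
Since $1-\phi(t)\leq2\lambda_\beta|t|^\beta$, we have $\phi\geq1/2$ on a
neighborhood of the origin depending only on $\beta$. This and (\ref{four})
give (\ref{goal}) for $k\leq3$. From now on, let $k\geq4$. By (\ref{four})
and, if $p=2$, Schwarz's inequality,
\begin{equation}
\int_{|t|>\tau}|\phi(t)|\,dt\leq4k^{-1/p}\tau^{1/p-k}\|K^{(k)}\|_p,\qquad
\tau>0 . \label{tail}
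\end{equation}
Define
\[
K_0(u)=\frac1{2\pi}\int_{|t|\leq1-2/k}e^{-itu}\phi(t)\,dt,\qquad
\eta=\frac1{2\pi}\int_{|t|>1-2/k}|\phi(t)|\,dt .
\]
Then $K_0$ is real and $|K-K_0|\leq\eta$. As $(1-2/k)^{-k}\leq16$, inequality
(\ref{tail}) yields
\begin{equation}
\eta\leq Ck^{-1/p}\|K^{(k)}\|_p . \label{etaup}
\end{equation}

To bound $\eta$ from below, we turn $K_0$ into a nonnegative integrable
function without enlarging its spectrum too much. Let
\[
\chi(u)=\int_{|u|}^\infty\frac{\sin^6(v/6)}{v^5}\,dv,\qquad
\chi_k(u)=\chi(u/k).
\]
The function $\chi$ is positive, bounded, even, nonincreasing on
$[0,\infty)$, and $O(u^{-4})$ at infinity. Its derivative is an integrable
entire function of exponential type one. Hence $\Fo\chi_k$ vanishes outside
$[-1/k,1/k]$. The function $Q=(K_0+\eta)\chi_k$ satisfies
\begin{equation}
0\leq K\chi_k\leq Q\leq K\chi_k+2\eta\chi_k, \label{sand}
\end{equation}
and $\Fo Q$ vanishes outside $[-1+1/k,1-1/k]$. By Proposition
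\ref{prband}(a),
\begin{equation}
\int|u|^\beta Q\geq\lambda_\beta\left(1-\frac1k\right)^{-\beta}\int
Q\geq\lambda_\beta\left(1+\frac\beta k\right)\int K\chi_k . \label{low}
\end{equation}
On the other hand, $|u|^\beta$ increases and $\chi_k(u)$ decreases with
$|u|$. These two functions are therefore negatively correlated under $K$, and
(\ref{sand}) gives
\begin{equation}
\int|u|^\beta Q\leq\lambda_\beta\int K\chi_k+2\eta\,
k^{\beta+1}\int|u|^\beta\chi . \label{up}
\end{equation}
By Markov's inequality, $\int
K\chi_k\geq\frac12\chi((2\lambda_\beta)^{1/\beta})$. Comparing (\ref{low})
and (\ref{up}), we get $\eta\geq ck^{-\beta-2}$. This and (\ref{etaup}) show
(\ref{goal}).

(b) By (\ref{asopt}) and part (a), $\|K_k^{(k)}\|_p^{1/k}\to1$. Set
$\phi_k=\Fo K_k$. From (\ref{tail}), we obtain
\begin{equation}
\int_{|t|>\tau}|\phi_k(t)|\,dt\to0,\qquad\tau>1 . \label{tail0}
\end{equation}
The laws with densities $K_k$ are tight. Thus every subsequence has a further
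subsequence along which $\phi_k$ converges, locally uniformly, to the
characteristic function $\phi$ of a law whose absolute moment of order
$\beta$ is at most $\lambda_\beta$. By (\ref{tail0}), $\phi$ vanishes outside
$[-1,1]$, and the convergence also holds in $L^1$. The limit law therefore
has a density, which must be $K_\infty$ by Proposition \ref{prband}(a). Hence
the whole sequence $\phi_k$ converges to $\Fo K_\infty$ in $L^1$. Fourier
inversion gives the uniform convergence of $K_k$, and Scheff\'e's lemma gives
its convergence in $L^1$.
\end{proof}

\end{document}
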